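# A QUANTILE-SHIFT PROOF OF ROBUST RETAINED CONTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Lookahead-Guided Recursive Self-Improvement (LRSI) concerns a reward in $[-1,1]$. It bounds the mean under one probability law by the lower-tail conditional value-at-risk (CVaR) under another, less a penalty for distribution shift. The original proof passes through three measure-theoretic lemmas and a transfer theorem. We prove the full statement from the quantile definition of CVaR with one set inclusion and one integration. The only auxiliary fact is that a quantile function integrates to the mean, and we verify it within the proof. Atoms and unequal supports need no separate treatment. The same inclusion recovers LRSI's transfer and finite-pool theorems for rewards in $[-1,1]$, including their sharpness. Comparing quantiles is an established technique; our contribution is to show that it can replace the whole original argument.

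## 1 INTRODUCTION

An agent that edits itself may find that a useful edit becomes harmful after a later one. LRSI (Anonymous, 2027) guards against this by measuring the edit's contribution $r\in[-1,1]$ in successors drawn from a law $P$. Its population score $R_{\beta,P}$ is the average of the worst $\beta$ fraction of contributions. Since the actual successor may follow another law $Q$, the paper's main result, its Theorem 1, states that

$$\mathbb E_Q[r]\ge\max\{-1,\ R_{\beta,P}-2\varepsilon_\beta\},\qquad \varepsilon_\beta=\sup_B\{Q(B)-P(B)/\beta\}.\tag{1}$$

Here $0<\beta\le1$, and $B$ ranges over measurable events.

The original proof treats (1) as an optimization over measures. It solves a mass-allocation problem, derives a variational formula for CVaR, and clips $Q$ using its Lebesgue decomposition. Standard representations of CVaR give shorter routes, but the representation must itself be proved or cited. We ask whether the definition alone is enough.

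We make two contributions:

- **We prove (1) directly and at full strength.** The proof uses no densities, decomposition of measures, variational formula, or exchange of integrals. It needs the shift bound only on events $\{r\le t\}$ (Section 4).
- **We recover the sharp refinements by the same argument.** These are LRSI's Theorem 3, Corollary 1, and Theorem 4, under their original assumptions and with their equality cases (Appendix A).

## 2 RELATED WORK

**From tail averages to worst-case expectations.** Rockafellar & Uryasev (2002) give the variational formula for CVaR of general distributions. Herdegen & Munari (2023) prove its dual representation from elementary properties of quantiles; that representation contains the case $\varepsilon_\beta=0$ of (1). Kuhn et al. (2024, Proposition 6.13) express worst-case expectations over total-variation balls through CVaR. These results identify an optimal value. Our proof compares two given laws and solves no optimization problem.

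**Bounding probabilities event by event.** The quantity $\varepsilon_\beta$ is the hockey-stick divergence (Sason & Verdú, 2016). Bounds of the form $\min\{1,P(B)/\beta+\varepsilon\}$ are known in imprecise probability as vertical barrier models (Corsato et al., 2019). Pelessoni et al. (2019) derive the associated expectation bounds and relate them to risk measures. Kulynych & Asoodeh (2026) study nonlinear comparisons of expectations, including the best-of-$N$ bound $1-(1-p)^N$ that reappears in Appendix A.3. We claim no novelty for the inequalities themselves.

**Shifting quantile levels.** The closest work is Pariente & Indelman (2026), who extend bounds of Thomas & Learned-Miller (2019). Their Theorem 5.1 compares CVaRs under an additive bound on distribution functions. After a sign change, its upper bound gives the $C=1$ inequality of our Theorem 2. Applying it to the lower-tail distribution of $P$ is another route to (1). Their Equations (24)–(25) compare the infima that define quantiles, which is the device used here. Cauchois et al. (2020) likewise identify worst-case quantiles over divergence balls with ordinary quantiles at a changed level. We apply this idea to the multiplicative and additive shifts at once, and extend the quantile function beyond $(0,1)$ to avoid case distinctions.

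## 3 PRELIMINARY STUDY

**Where does the penalty come from?** Let $P$ be uniform on the rewards $-0.2,\,0.4,\,0.6,\,0.8,\,1$, and take $\beta=0.4$. Let $Q$ put masses $\frac14,\frac12,\frac14$ on $-1,\,-0.2,\,0.6$, so that $\varepsilon_\beta=\frac14$. Sort the worst $\beta$ fraction of $P$, and all of $Q$, into four equal slots.

| Slot | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Lower tail of $P$ | −0.2 | −0.2 | 0.4 | 0.4 |
| $Q$ | −1 | −0.2 | −0.2 | 0.6 |

Each of the first three upper entries is at most the lower entry one slot to its right. One entry in each row is left over. These two have weight $\varepsilon_\beta$ and differ by at most $2$.

> **Design Principle.** Sort both distributions and offset the ranks by $\varepsilon_\beta$. Only the unmatched ends can cause a loss.

## 4 METHOD

**Overview.** Quantile functions play the role of the sorted rows. We fix the definitions and then give the complete proof.

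### 4.1 DEFINING THE TAIL SCORE

Let $P,Q$ be probability measures on any measurable space $\Omega$, and let $r:\Omega\to[-1,1]$ be measurable. In LRSI, $\Omega$ is the set of successors and $r$ is the ON/OFF contrast of a fixed edit. For a law $\mu$ and any real $u$, put

$$F_\mu(t)=\mu(r\le t),\qquad q_\mu(u)=\inf\{t\in[-1,1]:F_\mu(t)\ge u\},\qquad \inf\varnothing=1.$$

The function $q_\mu$ is nondecreasing with values in $[-1,1]$. It is the usual quantile function on $(0,1]$, equals $-1$ for $u\le0$, and equals $1$ for $u>1$. As in LRSI's Equations (27) and (29), the lower-tail CVaR is

$$R_{\beta,\mu}=\frac1\beta\int_0^\beta q_\mu(v)\,dv=\int_0^1q_\mu(\beta u)\,du,\qquad 0<\beta\le1.\tag{2}$$

Throughout, $U$ is uniform on $(0,1)$.

### 4.2 SHIFTING THE QUANTILES

**Theorem 1** (Robust retained contribution; LRSI Theorem 1)**.** *For $P,Q,r$ as above and $0<\beta\le1$, inequality (1) holds. In particular, if $Q\le P/\beta$ and $R_{\beta,P}\ge0$, then $\mathbb E_Q[r]\ge0$.*

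*Proof.* Write $\varepsilon=\varepsilon_\beta$. Taking $B=\varnothing$ gives $\varepsilon\ge0$. Taking $B=\{r\le t\}$ shows that $F_Q(t)\ge u+\varepsilon$ implies $F_P(t)\ge\beta u$. Enlarging a set cannot raise its infimum, so

$$q_P(\beta u)\le q_Q(u+\varepsilon)\qquad\text{for every real }u.\tag{3}$$

Integrate over $0<u<1$ and use $|q_Q|\le1$:

$$R_{\beta,P}\ \le\ \int_\varepsilon^{1+\varepsilon}q_Q\ =\ \int_0^1q_Q+\int_1^{1+\varepsilon}q_Q-\int_0^\varepsilon q_Q\ \le\ \int_0^1q_Q+2\varepsilon.\tag{4}$$

The last integral is $\mathbb E_Q[r]$. Indeed, $F_Q$ is nondecreasing and right-continuous, so for $t\in[-1,1]$ we have $q_Q(U)\le t$ exactly when $U\le F_Q(t)$. Thus $q_Q(U)$ has the law of $r$ under $Q$.

Together with $r\ge-1$, this proves (1). If $Q\le P/\beta$, then $\varepsilon=0$, which gives the final assertion. □

## 5 ANALYSIS

We examine what the proof removes (**RQ1**) and what it requires (**RQ2**). Theorem 1 does not depend on this section or on the appendix.

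### 5.1 RQ1: Which steps are removed?

We compare with the original proof and with the two shortest alternatives we can assemble from standard results.

**The hinge route.** For $z\in[-1,1]$,

$$z-\mathbb E_Q[r]\le\mathbb E_Q(z-r)_+\le\beta^{-1}\mathbb E_P(z-r)_++2\varepsilon_\beta .$$

The second step requires extending the bound from events to bounded functions. The Rockafellar–Uryasev formula then finishes the argument.

**The layer-cake route.** One first proves

$$\mathbb E_Q[r]=1-\int_{-1}^1F_Q,\qquad R_{\beta,P}=1-\int_{-1}^1\min\{1,F_P/\beta\},$$

and then compares the integrands.

Starting from (2), every route uses the basic relation between a quantile function and its distribution function. Table 1 lists the auxiliary results that each needs in addition.

Table 1: **Further auxiliary results used to prove (1) from definition (2).**

| Route | Results used |
|---|---|
| LRSI, Appendices D.3–D.5 and D.7 | Radon–Nikodym theorem; Lebesgue decomposition; optimal allocation with split atoms; risk envelope; transfer theorem |
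| Hinge | Variational formula for CVaR; extension from events to functions |
| Layer-cake | Tail-integral formulas for the mean and for CVaR, by Tonelli's theorem |
| **Section 4.2** | **None** |

The saving over the original proof is large, and the saving over the other two routes is smaller. If their representations were adopted as the definition of CVaR, they would be comparably brief.

> **Takeaway RQ1.** The score is an integral of quantiles, and the hypothesis already compares quantiles. No change of representation is needed.

### 5.2 RQ2: What does the proof require?

**Only sublevel events.** Inequalities (3) and (4) hold for any $\varepsilon\ge0$ satisfying

$$F_Q(t)\le F_P(t)/\beta+\varepsilon\qquad\text{for all }t\in[-1,1].\tag{5}$$

Any such $\varepsilon$ may therefore replace $\varepsilon_\beta$ in (1). For example, let $r(x)=x$ on $[-1,1]$, with $P=\delta_0$ and $Q=\delta_{1/2}$. Then $\varepsilon_\beta=1$ and (1) is vacuous. Condition (5) holds with $\varepsilon=0$ and certifies $\mathbb E_Q[r]\ge0$.

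**One identity that the theorem already contains.** At $\beta=1$ and $P=Q$, Theorem 1 says $\mathbb E_Q[r]\ge\int_0^1q_Q$. The quantile function of $-r$ is $-q_Q(1-u)$ for almost every $u\in(0,1)$, so applying the theorem to $-r$ gives the reverse inequality. Our one auxiliary fact is thus a consequence of the theorem's most degenerate case.

> **Takeaway RQ2.** Beyond an identity that any proof of the theorem also yields, the argument consists of (3) and (4).

## 6 CONCLUSION

LRSI's robustness guarantee follows by shifting quantile levels and integrating. The penalty $2\varepsilon_\beta$ is the width of the reward range times the length of the shift. Like the original, this is a population statement, and applying it to a sampled score still requires an estimation bound.

## AI USE STATEMENT

An AI system wrote this paper, including its proofs. The proofs have not been checked by a proof assistant.

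## A PROOFS OF THE REFINEMENTS

We keep the setting of Section 4.1. For $C\ge1$, write $E_C(Q\|P)=\sup_B\{Q(B)-CP(B)\}$.

### A.1 SHARP TRANSFER AT EVERY TAIL LEVEL

**Theorem 2** (LRSI Theorem 3)**.** *Let $C\ge1$ and $0\le\varepsilon\le1$, and suppose $E_C(Q\|P)\le\varepsilon$. For all $0<\alpha\le1$,*

$$R_{\alpha,Q}\ge-1+\frac C\alpha\int_0^{(\alpha-\varepsilon)_+/C}\big(q_P(w)+1\big)\,dw.\tag{6}$$

*Given $C$, $\varepsilon$, and any distribution on $[-1,1]$, one can choose $\Omega,r,P,Q$ so that $r$ has that distribution under $P$, $E_C(Q\|P)=\varepsilon$, and (6) is an equality for all $\alpha$.*

*Proof of the inequality.* Condition (5) holds with $\beta=1/C$. Setting $u=v-\varepsilon$ in (3) gives

$$q_Q(v)\ge g(v):=q_P\big((v-\varepsilon)/C\big).\tag{7}$$

Average over $0<v<\alpha$ and substitute $w=(v-\varepsilon)/C$. The result is (6), because $q_P(w)+1=0$ for $w\le0$. □

*Proof of sharpness.* Take $\Omega=\mathbb R$, and let $r$ be the quantile function of the given distribution, extended as in Section 4.1. Let $P$ be the law of $U$ and $Q$ the law of $(U-\varepsilon)/C$. Then $r$ has the given distribution under $P$, so $q_P=r$.

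On $(0,\infty)$ we have $Q\le CP$. The set $(-\infty,0]$ has $Q$-mass $\varepsilon$ and $P$-mass zero. Hence $E_C(Q\|P)=\varepsilon$.

Under $Q$, the reward has the law of $g(U)$. Since $g$ is nondecreasing, $F_Q(g(v))\ge\Pr(U\le v)=v$ for $0<v<1$. Thus $q_Q(v)\le g(v)$, and (7) is an equality throughout $(0,1)$. □

### A.2 SINGLE-SCORE AND TOTAL-VARIATION BOUNDS

**Corollary 1** (LRSI Corollary 1)**.** *For $C\ge1$ and $0<\alpha\le1$,*

$$R_{\alpha,Q}\ge\max\{-1,\ R_{\alpha/C,P}-2E_C(Q\|P)/\alpha\}.$$

*The penalty vanishes if $Q\le CP$. With $d=\mathrm{TV}(P,Q)$, we also have $|R_{\alpha,Q}-R_{\alpha,P}|\le2\min\{d/\alpha,1\}$, and equality is possible for every $\alpha$ and every $d\in[0,1]$.*

*Proof.* Take $\beta=1/C$ and $\varepsilon=E_C(Q\|P)$, and integrate (3) over $(0,\alpha)$. As in (4),

$$\alpha R_{\alpha/C,P}\le\int_\varepsilon^{\alpha+\varepsilon}q_Q\le\alpha R_{\alpha,Q}+2\varepsilon.$$

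All scores lie in $[-1,1]$, so the first bound follows. For the second, use $C=1$ in both directions, noting that $E_1(Q\|P)=E_1(P\|Q)=d$. LRSI's example gives equality: take $r(x)=x$, $P=\delta_1$, and $Q=d\delta_{-1}+(1-d)\delta_1$. □

### A.3 SELECTION FROM A FINITE POOL

Draw $N$ independent proposals from a law $P_0$. Let the set $S$ of valid proposals have probability $s>0$, put $P=P_0(\cdot\mid S)$, and let $r:S\to[-1,1]$ be measurable. A possibly randomized selector either returns a valid member of the pool or abstains. Suppose it returns a proposal with probability $a>0$, and let $Q$ be the conditional law of that proposal. Define $H(p)=1-(1-sp)^N$, which is continuous and strictly increasing on $[0,1]$.

**Theorem 3** (LRSI Theorem 4)**.** *In this setting, $a\le H(1)$ and $Q\le(Ns/a)P$. For all $0<\alpha\le1$,*

$$R_{\alpha,Q}\ge\frac1{\alpha a}\int_0^{\alpha a}q_P\big(H^{-1}(v)\big)\,dv\ge R_{\alpha a/(Ns),P}.\tag{8}$$

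*For each $a\in(0,H(1)]$, one selector makes the first inequality an equality for all $\alpha$. It picks a valid proposal of least reward and accepts on the lowest $a$ probability mass of that reward, randomizing at the boundary.*

*Proof of the inequalities.* The selector can return a member of $B\subseteq S$ only if the pool contains one. As observed in LRSI, this gives

$$aQ(B)\le H(P(B))\le NsP(B).$$

The domination claim follows, and $B=S$ gives $a\le H(1)\le Ns$. For $0<u<1$, taking $B=\{r\le t\}$ shows that

$$F_Q(t)\ge u\quad\Longrightarrow\quad F_P(t)\ge H^{-1}(au).\tag{9}$$

Compare infima as in (3), and use $H^{-1}(v)\ge v/(Ns)$:

$$q_Q(u)\ge q_P\big(H^{-1}(au)\big)\ge q_P\big(au/(Ns)\big).$$

Averaging over $0<u<\alpha$ proves (8). □

*Proof of sharpness.* Let $M$ be the least reward among the valid proposals, with $M=\infty$ if there are none. Then $\Pr(M\le t)=H(F_P(t))$. For $z=q_P(H^{-1}(a))$, it follows that $\Pr(M<z)\le a\le\Pr(M\le z)$.

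Return a minimizer whenever $M<z$. When $M=z$, do so according to an independent coin chosen to make the total acceptance probability $a$. Otherwise abstain. This selector has $aF_Q(t)=\min\{a,H(F_P(t))\}$. Hence (9) is an equivalence, and $q_Q(u)=q_P(H^{-1}(au))$ for all $0<u<1$. □

### A.4 AGREEMENT WITH THE OTHER FORMS OF THE SCORE

LRSI also writes its score in two variational forms. For completeness, we verify the classical identities that make Theorem 1 apply to either one.

**Proposition 1.** *For $0<\beta\le1$, with $V$ ranging over probability measures,*

$$R_{\beta,P}=\max_{y\in[-1,1]}\big\{y-\beta^{-1}\mathbb E_P(y-r)_+\big\}=\min_{V\le P/\beta}\mathbb E_V[r].$$

*Proof.* Since $q_P(U)$ has the law of $r$ under $P$,

$$\mathbb E_P(y-r)_+=\int_0^1(y-q_P)_+\ge\int_0^\beta(y-q_P)=\beta(y-R_{\beta,P}).$$

Equality holds at $y=z:=q_P(\beta)$, because $q_P$ is nondecreasing. This proves the first identity.

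Theorem 1 gives $\mathbb E_V[r]\ge R_{\beta,P}$ for every $V\le P/\beta$. Since $P(r<z)\le\beta\le P(r\le z)$, some $\lambda\in[0,1]$ makes

$$V=\beta^{-1}\big(\mathbf 1_{\{r<z\}}+\lambda\mathbf 1_{\{r=z\}}\big)P$$

a probability measure. It satisfies $V\le P/\beta$ and $\mathbb E_V[z-r]=\beta^{-1}\mathbb E_P(z-r)_+=z-R_{\beta,P}$, so it attains the minimum. □
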